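\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Rn}{\mathbb R^n}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\slope}{|\partial F|}
\newcommand{\tphi}{\tilde\varphi}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Exact sublinear rates of the forward-reflected-backward splitting method for definable nonconvex problems}
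\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We determine the sublinear convergence rates of the forward-reflected-backward (FRB) method for minimizing $F=f+g$. Here $f$ is lower semicontinuous and prox-bounded, $\nabla g$ is $L$-Lipschitz, both functions are definable in an o-minimal structure, and the step-size $\lambda$ is below $1/(4L)$ and the proximal threshold of $f$. A convergent FRB sequence either converges linearly, or its distance to the limit follows one of finitely many scalar gradient flows at time $\lambda k$, up to factors $1+o(1)$ in distance and time. These flows depend only on $F$ and the limit. At a strict local minimizer without quadratic growth, the slowest flow is the one given by the exact modulus of the Kurdyka-\L ojasiewicz property, and it is followed from an open set of initial points, provided the minimizer is global or $\lambda$ is small. At a non-strict minimizer the exact modulus can overestimate the error of every sequence. This answers a question of Wang and Wang. For semialgebraic data, either $x_k\to x^*$ linearly or $k^{\sigma}(x_k-x^*)$ converges to a nonzero vector for some rational $\sigma>0$.
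\end{abstract}

\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 90C26, 49J52; Secondary 03C64, 65K05.

\noindent{\bfseries Keywords:} Forward-reflected-backward splitting, Kurdyka-\L ojasiewicz property, exact modulus, exact convergence rate, o-minimal structure, gradient conjecture.

\section{Introduction}

Consider the minimization problem
\begin{equation}\label{problem}
\min_{x\in\Rn}F(x)=f(x)+g(x),
\end{equation}
where $f:\Rn\to(-\infty,\infty]$ is proper, lower semicontinuous (lsc) and prox-bounded with threshold $\lambda_f$, and $g:\Rn\to\R$ has an $L$-Lipschitz gradient. The \emph{forward-reflected-backward} (FRB) method of Malitsky and Tam~\cite{MT} starts from $x_{-1},x_0\in\Rn$ and selects
\begin{equation}\label{FRB}
x_{k+1}\in\prox_{\lambda f}\big(x_k-2\lambda\nabla g(x_k)+\lambda\nabla g(x_{k-1})\big).
\end{equation}
It was designed for monotone inclusions. Wang and Wang~\cite{WW} showed that convexity can be dropped: if $F$ is bounded below, $0<\lambda<\min\{\frac1{4L},\lambda_f\}$, and a merit function has the generalized concave Kurdyka-\L ojasiewicz (KL) property, then bounded FRB sequences have finite length and converge to stationary points. They bounded the length by the \emph{exact modulus}~\cite{WWmod}, the smallest concave desingularizing function, and proposed to analyze convergence rates with it.

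Behind this proposal is a basic question about the KL method. The method gives upper estimates, from a KL exponent~\cite{AB} or from a general desingularizing function~\cite{FGP,BNPS}, and much work goes into computing exponents~\cite{LP,JO}. Such estimates can be matched on special instances, for example in one dimension~\cite{BDNP}. This does not tell us how fast an algorithm converges on a \emph{given} function, or whether the best KL inequality for that function detects the answer.

\emph{In this paper, we find the sublinear rates of FRB, including their leading constants, for all $f$ and $g$ definable in an o-minimal structure and all step-sizes in the range above.}

To a concave increasing function $\rho$ we attach the solution $R_\rho$ of the scalar gradient flow $\dot R=-(\rho^{-1})'(R)$. Under the assumptions just stated, we prove the following.
\begin{itemize}
\item[(A)] At each point $x^*$, the objective has finitely many \emph{radial profiles} $\rho$, up to asymptotic equivalence. If $x_k\to x^*$ and the convergence is not linear, then for one of them
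\[
\norm{x_k-x^*}=(1+o(1))\,R_\rho\big((1+o(1))\lambda k\big).
\]
Moreover, the remaining length of the sequence is asymptotic to $\norm{x_k-x^*}$ (Theorem~\ref{thm:main}).
\item[(B)] The exact modulus $\tphi$ of $F$ bounds these rates with constant one. Suppose that $x^*$ is a strict local minimizer without quadratic growth, and that it is global or $\lambda$ is small. Then the rate $R_{\tphi}$ is attained from an open set of initial points (Theorem~\ref{thm:attain}). Strictness cannot be omitted, even for polynomials (Example~\ref{ex:nonstrict}).
\item[(C)] If $f$ and $g$ are semialgebraic and the convergence is not linear, then
\[
x_k=x^*+\big(\lambda c\,p(p-2)k\big)^{-1/(p-2)}\big(\omega^*+o(1)\big),
\]
where $\omega^*$ is a unit vector and $(p,c)$ lies in a finite set determined by $F$ and $x^*$ (Theorem~\ref{thm:semi}).
\end{itemize}
The list of possible rates does not depend on how $F$ is split into $f+g$. This is an effect of the reflection term, and it fails for the forward-backward method (Example~\ref{ex:FB}).

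The closest earlier results concern smooth gradient flows. In their proof of Thom's gradient conjecture, Kurdyka, Mostowski and Parusi\'nski~\cite{KMP} showed that, along a trajectory of an analytic gradient, $(F-F(x^*))/\norm{x-x^*}^p$ has a nonzero limit for one of finitely many $p$, and that the secants converge. Kurdyka and Parusi\'nski~\cite{KP} studied flows of definable $C^1$ functions, and Choi and Hung~\cite{CH} classified the rates of analytic flows and evolution equations. We take from~\cite{KMP,KP} the idea of controlling a ratio of value to distance through its asymptotic critical values. Those proofs differentiate the ratio along the trajectory. In our setting $F$ may be discontinuous, the iteration is set-valued and has memory, and the usual sufficient decrease estimate~\cite{ABS} loses a constant factor that the argument cannot afford. Our main tool is a descent inequality in a frame that moves radially towards the limit (Proposition~\ref{prop:key}), in which no such factor is lost.

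Section~\ref{sec:pre} fixes the terminology. The rates are proved in Section~\ref{sec:main}. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:end} lists what remains open.

\section{Notations and preliminaries}\label{sec:pre}

The space $\Rn$ carries the Euclidean norm, and $a\sim b$ means $a/b\to1$. We write $\partial F$ for the limiting subdifferential~\cite{RW} and put $\slope(x)=\dist(0,\partial F(x))\in[0,\infty]$. The set $\prox_{\lambda f}(x)$ consists of the minimizers of $f+\frac1{2\lambda}\norm{\cdot-x}^2$. For $0<\lambda<\lambda_f$, this mapping has nonempty values and is locally bounded and outer semicontinuous~\cite[Theorem 1.25]{RW}. A sequence converges \emph{linearly} if $\norm{x_k-x^*}=O(Q^k)$ for some $Q\in(0,1)$.

\emph{Definable} means definable, with parameters, in a fixed o-minimal expansion of the real field. Examples are the semialgebraic structure and the structure generated by the exponential and the restricted analytic functions. We use freely the monotonicity theorem, definable choice, curve selection, uniform finiteness and $C^1$ cell decomposition~\cite{vdD}. In particular, a definable function on $(0,\eta)$ is $C^1$ and monotone near $0$, so its limit at $0$ exists in $[-\infty,\infty]$ and may be computed along any sequence.

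\begin{fact}\label{fact}
(i) Let $F$ be lsc and definable, and let $\gamma$ be a definable curve in $\dom F$. For all but finitely many $t$, we have $(F\circ\gamma)'(t)=\ip{\xi}{\gamma'(t)}$ for every $\xi\in\partial F(\gamma(t))$.

(ii) For a definable family of possibly discontinuous curves $\gamma$, there is $N$ such that every member satisfies $\int\norm{\gamma'}\le N\sup\norm{\gamma}$.

(iii) If $\gamma$ is a definable curve with $0\ne\gamma(t)\to0$ as $t\downarrow0$, then $\norm{\gamma'}\sim\norm{\gamma}'$.
\end{fact}

Part (i) follows from the projection formula~\cite[Proposition 4 and Corollary 9]{BDLS}, since a definable curve lies piecewise in single strata. Part (ii) holds because the coordinates have a uniformly bounded number of monotone pieces. Part (iii) is l'H\^opital's rule applied to the coordinates of $\gamma/\norm\gamma$.

\begin{defn}\emph{\cite{WWmod}}\label{def:mod}
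Let $x^*\in\dom F$ and $r,\eta>0$. For $0<s<\eta$ put
\[
h_r(s)=\sup\big\{1/\slope(x):\ \norm{x-x^*}\le r,\ s\le F(x)-F(x^*)<\eta\big\},
\]
with $\sup\emptyset=0$. The \emph{exact modulus} of $F$ at $x^*$, for these $r$ and $\eta$, is $\tphi_r(s)=\int_0^sh_r(u)\,du$.
\end{defn}

For lsc definable $F$, it is finite when $r$ and $\eta$ are small; see Lemma~\ref{lem:unif}. We write $\tphi$ for $\tphi_r$ with any fixed, sufficiently small $r$ and $\eta$. Near $0$, its derivative $\tphi'=h_r$ is definable.

\begin{defn}\label{def:profile}
(i) A \emph{profile} is the germ at $0$ of a definable function $\rho:(0,\eta)\to(0,\infty)$ such that $\rho(s)\to0$ and $\rho(s)/\sqrt s\to\infty$ as $s\downarrow0$. We put $\rho(0)=0$. Two profiles are \emph{equivalent} if their ratio tends to $1$.

(ii) A profile $\rho$ is \emph{radial} for $F$ at $x^*$ if there are points $y_j\to x^*$ with $0<F(y_j)-F(x^*)\to0$ and nonzero $\xi_j\in\partial F(y_j)$ such that
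\[
\norm{y_j-x^*}\sim\rho\big(F(y_j)-F(x^*)\big)\quad\text{and}\quad
\frac{\xi_j}{\norm{\xi_j}}-\frac{y_j-x^*}{\norm{y_j-x^*}}\to0.
\]
\end{defn}

By l'H\^opital's rule, a profile satisfies $\sqrt s\rho'(s)\to\infty$. Hence it is increasing and concave near $0$. Since $0<s^2\rho'(s)\le s\rho(s)\to0$, the function $s^2\rho'(s)$ is increasing near $0$. Consequently, as $s\downarrow 0$,
\begin{equation}\label{profile}
1/\rho'(s)=o(\sqrt s),\qquad\text{and}\qquad s'\sim s\ \Longrightarrow\ \rho(s')\sim\rho(s),\ \ \rho'(s')\sim\rho'(s).
\end{equation}
For a small fixed $s_0>0$, define the \emph{rate} $R_\rho$ by
\[
T_\rho(s)=\int_s^{s_0}\rho'(u)^2\,du,\qquad R_\rho=\rho\circ T_\rho^{-1}.
\]
Then $T_\rho(0+)=\infty$, and $R_\rho$ decreases to $0$ and solves $\dot R=-\psi'(R)$ with $\psi=\rho^{-1}$. We write $r_k\simeq R(\lambda k)$ if, for every $\eps\in(0,1)$ and all large $k$,
\[
(1-\eps)R\big((1+\eps)\lambda k\big)\le r_k\le(1+\eps)R\big((1-\eps)\lambda k\big).
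\]
This relation does not depend on $s_0$. The same definitions apply to $\tphi$ whenever $\sqrt s\,\tphi'(s)\to\infty$. If $\lim\tphi'/\rho'\ge1$, integration gives $\tphi\ge(1-o(1))\rho$ and $T_{\tphi}\ge(1-o(1))T_\rho$. Therefore
\begin{equation}\label{compareR}
R_\rho(t)\le(1+\eps)R_{\tphi}\big((1-\eps)t\big)\quad\text{for every $\eps\in(0,1)$ and all large $t$}.
\end{equation}
If $\tphi'\sim\rho'$, the roles can be exchanged, and the two rates define the same relation $\simeq$. The same holds for two equivalent profiles.

\section{Exact rates of the forward-reflected-backward method}\label{sec:main}

The following assumptions are in force from now on.
\begin{itemize}
\item $f$ is proper, lsc, definable and prox-bounded with threshold $\lambda_f>0$.
\item $g$ is definable and $\nabla g$ is Lipschitz continuous with constant $L>0$.
\item $0<\lambda<\min\{\frac1{4L},\lambda_f\}$.
\end{itemize}
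We use the merit function and the descent constant of~\cite{WW},
\[
H(x,y)=F(x)+\frac1{4\lambda}\norm{x-y}^2,\qquad M=\frac1{4\lambda}-L>0.
\]
We fix $x^*\in\dom F$. In all lemmas, propositions and proofs we translate so that
\[
x^*=0\quad\text{and}\quad F(0)=0.
\]
The letter $C$ denotes positive constants that may change from line to line.

\subsection{Basic properties}

A \emph{step} is a triple $(x^-,x,x^+)$ with $x^+\in\prox_{\lambda f}(x-2\lambda\nabla g(x)+\lambda\nabla g(x^-))$. For a step, put
\[
d=x-x^-,\qquad d^+=x^+-x,\qquad D=\big(\norm d^2+\norm{d^+}^2\big)^{1/2}.
\]
The first lemma contains the estimates of~\cite{WW}, with an arbitrary comparison point $y$.

\begin{lemma}\label{lem:step}
For every step and every $y\in\Rn$,
\begin{multline}\label{compare}
F(x^+)+\frac1{2\lambda}\norm{d^+}^2\le F(y)+\frac1{2\lambda}\norm{y-x}^2\\
+\ip{\nabla g(y)-2\nabla g(x)+\nabla g(x^-)}{x^+-y}+\frac L2\norm{x^+-y}^2.
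\end{multline}
Moreover, $H(x^+,x)+MD^2\le H(x,x^-)$, and
\begin{equation}\label{xi}
\xi^+:=-\frac1\lambda d^++\nabla g(x^+)-2\nabla g(x)+\nabla g(x^-)\in\partial F(x^+),\qquad\norm{\xi^+}\le CD.
\end{equation}
\end{lemma}
\begin{proof}
The point $x^+$ minimizes $f+\ip{2\nabla g(x)-\nabla g(x^-)}{\cdot}+\frac1{2\lambda}\norm{\cdot-x}^2$. Fermat's rule gives~\eqref{xi}. Comparing the values at $x^+$ and $y$ and adding $g(x^+)\le g(y)+\ip{\nabla g(y)}{x^+-y}+\frac L2\norm{x^+-y}^2$ gives~\eqref{compare}. For $y=x$, the last two terms of~\eqref{compare} add up to at most $LD^2$, which yields the decrease of $H$.
\end{proof}

The next three lemmas do not involve the algorithm. The first adapts the talweg argument of D'Acunto and Kurdyka~\cite{DK} to the exact modulus.

\begin{lemma}\label{lem:unif}
For all sufficiently small $\eta>0$, the following statements hold:

(i) If $\norm x\le\eta$ and $0<F(x)<\eta$, then $\slope(x)\ge\dfrac{F(x)}{4(\norm x+F(x))}$.

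(ii) There is $C$ such that $\tphi_r(s)\le C(r+s)$ for all $r\in(0,\eta]$ and $s\in(0,\eta)$.
\end{lemma}
\begin{proof}
(i) Otherwise, curve selection gives a definable curve $\gamma$ on which the inequality fails, with $\norm{\gamma(r)}=r$ and $0<u(r):=F(\gamma(r))\to0$ as $r\downarrow0$. By Fact~\ref{fact}(i) and (iii), $u'\le u/(2(r+u))$ for small $r$. From $u'\le1/2$ we get $u\le r/2$. From $u'\le u/(2r)$ we see that the positive function $u/\sqrt r$ is nonincreasing. These conclusions are incompatible as $r\downarrow0$.

(ii) Let $\mu_r(u)=\sup\{1/\slope(x):\norm x\le r,\ F(x)=u\}$. By (i), $\mu_r(u)\le4(r+u)/u$. Wherever $\mu_r(u)>0$, choose definably a point $\gamma_r(u)$ that realizes at least half of this supremum. Fact~\ref{fact}(i) gives $\mu_r\le2\norm{\gamma_r'}$ outside a finite set, so $\int_0^\eta\mu_r\le Cr$ by Fact~\ref{fact}(ii).

Up to finitely many points, $(0,\eta)$ is a union of at most $N$ intervals $(a,b)$ on which $\mu_r$ is monotone, with $N$ independent of $r$. On such an interval,
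\[
h_r(u)=\sup_{u\le u'<\eta}\mu_r(u')\le\mu_r(u)+4(r+b)/b.
\]
The integral of the last term over $(a,b)\cap(0,s)$ is at most $4(r+s)$. Summing over the intervals proves (ii).
\end{proof}

For $x\ne0$ and $\tau>0$, put $\omega=x/\norm x$ and call $x$ \emph{$\tau$-radial} if some nonzero $\xi\in\partial F(x)$ satisfies $\norm{\xi-\ip\xi\omega\omega}\le\tau\ip\xi\omega$. For $s>0$, let
\[
E(s,\tau)=\{\norm x:\ F(x)=s\text{ and $x$ is $\tau$-radial}\}.
\]
Suppose that a definable curve $r\omega$, with $r>0$ and $\norm\omega=1$, lies in a level set of $F$. Fact~\ref{fact}(i) gives $\ip{\xi}{r'\omega+r\omega'}=0$ for its subgradients, and $\omega'\perp\omega$. Thus, except at finitely many parameter values,
\begin{equation}\label{polar}
|r'|/r\le\tau\norm{\omega'}\quad\text{whenever $r\omega$ is $\tau$-radial}.
\end{equation}

\begin{lemma}\label{lem:sard}
There is an integer $N$ with the following properties:

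(i) For each $\tau>0$ there are at most $N$ positive definable functions $\sigma_i$ such that $E(s,\tau)\subseteq\bigcup_i[e^{-N\tau}\sigma_i(s),\sigma_i(s)]$ for all small $s>0$.

(ii) Up to equivalence, $F$ has at most $N$ radial profiles at $0$.
\end{lemma}
\begin{proof}
(i) For $r\in E(s,\tau)$, choose a $\tau$-radial point $r\,\omega(s,\tau,r)$ on the level $s$, definably in $(s,\tau,r)$. Take $N$ that bounds both the number of components of $E(s,\tau)$ and, by Fact~\ref{fact}(ii), the integrals $\int\norm{\partial_r\omega}\,dr$. By~\eqref{polar}, $\int_{E(s,\tau)}dr/r\le N\tau$. For fixed $\tau$, the number of components is constant for small $s$. Let $\sigma_i(s)$ be their right endpoints.

(ii) Suppose there are $N+1$ inequivalent radial profiles. Their pairwise ratios have limits in $[0,\infty]\setminus\{1\}$. Choose $\tau$ so small that none of these limits lies in $[e^{-N\tau},e^{N\tau}]$. By (i) and Definition~\ref{def:profile}, each of these profiles $\rho$ satisfies $\lim\rho/\sigma_i\in[e^{-N\tau},1]$ for some $i$. Two of them share the same $i$, a contradiction.
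\end{proof}

Next we show that sublevel sets shrink almost homothetically at every scale given by a profile, and that $\nabla g$ is almost affine along rays. Part (i) is related to the desingularization of tame moving sets~\cite{DD}, and part (ii) to the semismoothness of tame maps~\cite{BDL}.

\begin{lemma}\label{lem:homog}
(i) Let $\rho$ be a profile and $A,\eps>0$. For all small $s$, the following holds. If $F(x)\le s$, $\norm x\le A\rho(s)$ and $0<s'<s$, then there is $y$ with
\[
F(y)\le s'\quad\text{and}\quad\Big\lVert y-\frac{\rho(s')}{\rho(s)}x\Big\rVert\le\eps\big(\rho(s)-\rho(s')\big).
\]

(ii) As $x\to0$, we have $\nabla g(x-v)-2\nabla g(x)+\nabla g(x+v)=o(\norm v)$, uniformly for $v=tx$ with $0<t\le\frac12$.
\end{lemma}
\begin{proof}
Let $B$ be an open ball, and let $\Phi:(0,\eta)\times B\to\R$ be definable, bounded, and Lipschitz in the second variable uniformly in the first. Let $\rho$ be a profile or the identity. We claim that for each $\eps>0$ and all small $s$,
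\begin{equation}\label{slow}
|\Phi(s,z)-\Phi(s',z)|\le\eps\log\frac{\rho(s)}{\rho(s')}\qquad(0<s'<s,\ z\in B).
\end{equation}
Take a $C^1$ cell decomposition for $\Phi$, and shrink $\eta$ so that all cells project onto $(0,\eta)$. Let $\Omega$ be the union of the open cells. For each $s$, the fiber $\Omega_s$ is dense in $B$. Together with the Lipschitz property, this shows that $\Phi$ is continuous.

We have $|\partial_s\Phi|\le\eps\rho'/\rho$ on $\Omega$ for small $s$. Otherwise there is a definable curve $z(s)\in\Omega_s$ along which, for all small $s$,
\[
\eps\frac{\rho'(s)}{\rho(s)}<|\partial_s\Phi(s,z(s))|\le\Big|\frac d{ds}\Phi(s,z(s))\Big|+C\norm{z'(s)}.
\]
The right side is integrable near $0$ by Fact~\ref{fact}(ii), and the left side is not. Now the complement of $\Omega$ in $(0,\eta)\times B$ has dimension at most $n$. So for a dense set of $z$, the segment $(0,\eta)\times\{z\}$ has only finitely many points outside $\Omega$. Integration proves~\eqref{slow} for these $z$, and continuity proves it for all $z$.

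(i) The sets $K(s)=\{z:\norm z\le A,\ F(\rho(s)z)\le s\}$ are compact and contain $0$. Apply~\eqref{slow} to $\Phi(s,z)=\dist(z,K(s))$ at $z=x/\rho(s)\in K(s)$. Let $z'$ be a point of $K(s')$ nearest to $z$, put $y=\rho(s')z'$, and use $\log t\le t-1$.

(ii) Apply~\eqref{slow}, with $\rho$ the identity, to the coordinates of $\Phi(s,z)=(\nabla g(sz)-\nabla g(0))/s$. With $r=\norm x$ and $\omega=x/r$, the second difference equals
\[
\sum_\pm(1\pm t)r\big[\Phi((1\pm t)r,\omega)-\Phi(r,\omega)\big]=o(tr).\qedhere
\]
\end{proof}

\subsection{Descent in a moving frame}

Fix a profile $\rho$. For a step, put
\[
s=H(x,x^-),\quad s^+=H(x^+,x),\quad m=\frac{\norm x+\norm{x^-}}2,\quad m^+=\frac{\norm{x^+}+\norm x}2.
\]
We consider only steps with $s^+\ge0$ and small $s>0$. For these, Lemma~\ref{lem:step} gives
\begin{equation}\label{small}
|m-m^+|\le D\le\sqrt{s/M}=o(\rho(s)).
\end{equation}
The quantity to be controlled is the ratio
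\[
a=\rho(s)/m,\qquad a^+=\rho(s^+)/m^+,
\]
which we set to $\infty$ if the denominator vanishes. When $a$ is finite and $x\neq0$, define
\[
w=\frac1{\rho'(s)},\qquad\omega=\frac x{\norm x},\qquad v=\lambda aw\,\omega,\qquad
\delta=\frac{\big(\norm{d+v}^2+\norm{d^++v}^2\big)^{1/2}}w.
\]
If $F$ were the radial function $\rho^{-1}(a\norm\cdot)$, a gradient step at radius $m$ would have length $\norm v$. Thus $\delta$ measures the deviation of the iterates from this radial motion. Finally, let
\begin{equation}\label{q}
q=\frac{m^+(a-a^+)}w=\frac{\rho(s)-\rho(s^+)-a(m-m^+)}w\ \ge\ \frac{s-s^+}{w^2}-\frac{a(m-m^+)}w,
\end{equation}
where the inequality is the concavity of $\rho$.

\begin{proposition}[Descent of the ratio]\label{prop:key}
Let $A\ge1$. There is a definable function $\eps(s)\ge0$ with $\eps(0+)=0$ such that every step with $s^+\ge0$, small $s>0$ and $1/A\le a\le A$ satisfies:

(i) $q\ge\frac M2\delta^2-\eps(s)$.

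(ii) $\norm{\xi^+-aw\omega}\le\big((\frac1\lambda+2L)\delta+\eps(s)\big)w$.

\noindent Moreover:

(iii) Suppose that $s\to0$, $a\to\alpha$ and $\limsup q\le0$ along a sequence of such steps. Then $\rho/\alpha$ is radial, $F(x^+)\sim s$, and $\norm{\xi^+}\sim\alpha/\rho'(F(x^+))$.
\end{proposition}
\begin{proof}
The least $\eps(s)\in[0,\infty]$ for which (i) and (ii) hold at the level $s$ is a definable function of $s$. So it suffices to prove (i) and (ii), with $o(1)$ in place of $\eps(s)$, along an arbitrary sequence of such steps with $s\to0$. By~\eqref{profile} and~\eqref{small}, we have $w^2=o(s)$, and $\norm{x^-},\norm x,\norm{x^+},m,m^+$ are all asymptotic to $\rho(s)/a$. In particular, $\norm v=o(\norm x)$.

Put $u=d+v$ and $u^+=d^++v$, so that $x^-=x+v-u$ and $x^+=x-v+u^+$. Lemma~\ref{lem:homog}(ii) gives
\begin{equation}\label{second}
\norm{\nabla g(x-v)-2\nabla g(x)+\nabla g(x^-)}\le L\norm u+o(w).
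\end{equation}
Since $-d^+/\lambda=aw\omega-u^+/\lambda$, statement (ii) follows from~\eqref{xi} and~\eqref{second}.

(i) Passing to subsequences, we may assume that one of two cases occurs.

Case 1: $D/w\to\infty$. Then $\delta\sim D/w$, and~\eqref{q} gives $q\ge M(D/w)^2-AD/w$. Hence $q-\frac M2\delta^2\to\infty$.

Case 2: $D=O(w)$. Then $\sigma:=F(x)=s-O(w^2)\sim s$. Define $\sigma'\in(0,\sigma)$ by $\rho(\sigma')=(1-\norm v/\norm x)\rho(\sigma)$, so that $\rho(\sigma)-\rho(\sigma')\sim a\norm v$. By concavity,
\[
\sigma-\sigma'\le\frac{\rho(\sigma)-\rho(\sigma')}{\rho'(\sigma)}=O(w^2).
\]
Thus $\sigma'\sim s$, and~\eqref{profile} and the mean value theorem give $\sigma-\sigma'\sim aw\norm v=\norm v^2/\lambda$. Lemma~\ref{lem:homog}(i), at the levels $\sigma'<\sigma$, now provides a point $y$ with
\[
y=x-v+o(w),\qquad F(y)\le F(x)-\frac1\lambda\norm v^2+o(w^2).
\]
Insert this $y$ into~\eqref{compare}. Using $x^+-y=u^++o(w)$ and~\eqref{second}, we obtain
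\[
F(x)-F(x^+)\ge\frac{\norm v^2+\norm{d^+}^2}{2\lambda}-L\delta^2w^2-o(w^2).
\]
Add $(\norm d^2-\norm{d^+}^2)/(4\lambda)$ to both sides and use $\delta^2w^2=D^2+2\norm v^2+2\ip v{d+d^+}$. This gives
\[
s-s^+\ge\frac{D^2+2\norm v^2}{4\lambda}-L\delta^2w^2-o(w^2)
=M\delta^2w^2-\frac{aw}2\ip\omega{d+d^+}-o(w^2).
\]
On the other hand, $m-m^+=\frac12(\norm{x^-}-\norm{x^+})=-\frac12\ip\omega{d+d^+}+o(w)$. The two radial terms cancel in~\eqref{q}, leaving $q\ge M\delta^2-o(1)$.

(iii) By (i), $\delta\to0$, so $D=O(w)$. Then~\eqref{q} gives $s-s^+=O(w^2)$, whence $F(x^+)=s-O(w^2)\sim s$. Therefore $\norm{x^+}\sim\rho(F(x^+))/\alpha$ and $w\sim1/\rho'(F(x^+))$. Finally, $\xi^+=\alpha w(\omega+o(1))$ by (ii), and $x^+/\norm{x^+}=\omega+o(1)$ by~\eqref{small}.
\end{proof}

\begin{corollary}\label{cor:cross}
Let $\alpha\in(0,\infty)$ and suppose that $\rho/\alpha$ is not radial. Then every step with $s^+\ge0$, sufficiently small $s>0$ and $a\le\alpha$ satisfies $a^+\le\alpha$.
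\end{corollary}
\begin{proof}
Otherwise there are steps with $s\to0$ and $a\le\alpha<a^+$. By~\eqref{small}, $m^+\sim m$, so $a^+\le(1+o(1))a$. Hence $a\to\alpha$ and $q<0$, and Proposition~\ref{prop:key}(iii) shows that $\rho/\alpha$ is radial.
\end{proof}

\subsection{Convergence rates and the exact modulus}

Let $(x_k)$ be an FRB sequence converging to $0$. We give the index $k$ to the quantities $d,D,m,a,w,\omega,v,\delta,q$ of the step $(x_{k-1},x_k,x_{k+1})$. We write $\xi_{k+1}$ for its subgradient~\eqref{xi}, and put $H_k=H(x_k,x_{k-1})$. Lower semicontinuity and~\eqref{compare} with $y=0$ give $F(x_k)\to0$. So for $k\ge1$,
\begin{equation}\label{basic}
H_k\downarrow0,\qquad MD_k^2\le H_k-H_{k+1},\qquad\norm{\xi_{k+1}}\le CD_k.
\end{equation}
If some $H_k$ vanishes, the sequence is eventually constant. In the next three results we assume that all $H_k$ are positive. Call an index $j$ \emph{regular} if $F(x_j)\ge H_j/2$. For the other indices, $\norm{d_j}^2>2\lambda H_j$.

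\begin{lemma}\label{lem:length}
(i) If $\norm{x_k}=O(\sqrt{H_k})$, then $(x_k)$ converges linearly.

(ii) There is $C$ such that $\sum_{j\ge k}D_j\le C\big(\sup_{j\ge k}\norm{x_j}+\sqrt{H_k}\big)$ for all large $k$.
\end{lemma}
\begin{proof}
(i) For large $j$ we have $\sqrt{H_j}\le CD_{j-1}$. For regular $j$ this follows from Lemma~\ref{lem:unif}(i) and~\eqref{basic}, and for the other indices it is immediate. Thus $H_j\le C(H_{j-1}-H_j)$, and $H_j$ decays geometrically.

(ii) Put $r=\sup_{j\ge k}\norm{x_j}$ and $\chi(u)=h_r(u/2)+u^{-1/2}$. This function is nonincreasing. For $j>k$, regular or not, we have $1\le C\chi(H_j)D_{j-1}$. Hence $D_j^2\le CD_{j-1}\int_{H_{j+1}}^{H_j}\chi$, and so $2D_j\le D_{j-1}+C\int_{H_{j+1}}^{H_j}\chi$. Summation gives $\sum_{j>k}D_j\le D_k+C\int_0^{H_k}\chi$. Now apply Lemma~\ref{lem:unif}(ii) and $D_k\le\sqrt{H_k/M}$.
\end{proof}

\begin{proposition}\label{prop:exist}
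If $\norm{x_k}/\sqrt{H_k}$ is unbounded, then $\rho(H_k)/m_k\to1$ for some profile $\rho$.
\end{proposition}
\begin{proof}
For any profile $\rho$, the ratios $a_k=\rho(H_k)/m_k$ converge in $[0,\infty]$. Indeed, if $\liminf a_k<\limsup a_k$, Lemma~\ref{lem:sard}(ii) gives $\alpha$ strictly between them such that $\rho/\alpha$ is not radial, contrary to Corollary~\ref{cor:cross}. So it suffices to find a profile for which $(a_k)$ has a cluster point in $(0,\infty)$, and then rescale it.

There are arbitrarily large $k$ for which $r:=\norm{x_k}=\sup_{j\ge k}\norm{x_j}$ and, along these $k$, $\sqrt{H_k}=o(r)$. To see this, replace an index by one at or after it where the supremum is attained; this does not decrease $\norm{x_k}/\sqrt{H_k}$. For such $k$, let $l>k$ be the first index with $\norm{x_l}\le r/2$. By~\eqref{basic}, for $k$ large,
\[
\sum_{j\ge k}\norm{d_j}^2\le H_k/M=o(r^2),\qquad\norm{x_j}\ge r/3\quad(k\le j\le l).
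\]
Thus $\norm{\omega_j-\omega_{j-1}}\le6\norm{d_j}/r$ for $k<j\le l$. Put $b_j=\nabla g(x_j)-\nabla g(x_{j-1})$, so that $-d_j=\lambda\xi_j-\lambda(b_j-b_{j-1})$. By convexity of the norm,
\[
\frac r2\le\sum_{j=k+1}^l\ip{\omega_{j-1}}{-d_j}
=\lambda\sum_{j=k+1}^l\ip{\omega_j}{\xi_j}-\lambda\sum_{j=k+1}^l\ip{\omega_j}{b_j-b_{j-1}}+o(r).
\]
Since $\norm{b_j}\le L\norm{d_j}$, summation by parts shows that the last sum is $O(\sqrt{H_k}+H_k/r)=o(r)$.

If $j>k$ is not regular, then $H_j\le H_{j-1}/(1+2\lambda M)$, and so
\[
\norm{\xi_j}\le C\sqrt{H_{j-1}}\le C\big(\sqrt{H_{j-1}}-\sqrt{H_j}\big).
\]
These indices therefore contribute $o(r)$ to $\sum\ip{\omega_j}{\xi_j}$. By Lemma~\ref{lem:length}(ii), $\sum_{j>k}\norm{\xi_j}\le C_1r$ with $C_1$ independent of $k$. Consequently, some regular $j\in(k,l]$ satisfies $\ip{\omega_j}{\xi_j}>\norm{\xi_j}/\tau$, where $\tau=4\lambda C_1$.

We have found infinitely many regular $j$ with $\norm{x_j}\in E(F(x_j),\tau)$, along which $\norm{x_j}/\sqrt{H_j}\to\infty$. By Lemma~\ref{lem:sard}(i), after passing to a subsequence, $\norm{x_j}/\sigma_i(F(x_j))\in[e^{-N\tau},1]$ for a fixed $i$. Thus $\sigma_i(s)\to0$ and $\sigma_i(s)/\sqrt s\to\infty$ along a sequence, so $\sigma_i$ is a profile. For these $j$ we have $m_j\sim\norm{x_j}$ and, by concavity, $\sigma_i(F(x_j))\le\sigma_i(H_j)\le2\sigma_i(F(x_j))$. Hence $\sigma_i(H_j)/m_j$ has a cluster point in $(0,\infty)$.
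\end{proof}

\begin{proposition}\label{prop:rate}
Let $\rho$ be a profile with $\rho(H_k)/m_k\to1$, and put $\rho_k=\rho(H_k)$. Then:

(i) $\rho_{k+1}\sim\rho_k$ and $\liminf(\rho_k-\rho_{k+1})/w_k>0$.

(ii) $\norm{x_k}\sim\sum_{j\ge k}\norm{x_{j+1}-x_j}\sim\rho_k$.

(iii) $\rho$ is radial and $\lim\tphi'/\rho'\ge1$.

(iv) $\norm{x_k}\simeq R_\rho(\lambda k)$.
\end{proposition}
\begin{proof}
(i) By~\eqref{small}, $\rho_{k+1}\sim m_{k+1}\sim m_k\sim\norm{x_k}\sim\rho_k$. Suppose that $(\rho_k-\rho_{k+1})/w_k\to0$ along a subsequence. This quotient is at least $M(D_k/w_k)^2$, so $D_k/w_k\to0$. Then $q_k\to0$ and $\delta_k\to\sqrt2\lambda$, contrary to Proposition~\ref{prop:key}(i).

(ii) By (i), $W_k:=\lambda\sum_{j\ge k}w_j=O(\rho_k)$. The definition of $q$ gives
\[
q_jw_j/a_j=\rho_{j+1}\big(1/a_{j+1}-1/a_j\big).
\]
Since $\rho_j$ is nonincreasing and $a_j\to1$, summation by parts yields $\sup_{l\ge k}\big|\sum_{j=k}^lq_jw_j/a_j\big|=o(\rho_k)$. By Proposition~\ref{prop:key}(i), both $|q_j|$ and $\frac M2\delta_j^2$ are at most $q_j+o(1)$. Hence $\sum_{j\ge k}(|q_j|+\delta_j^2)w_j=o(\rho_k)$, and the Cauchy-Schwarz inequality gives
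\begin{equation}\label{errors}
\sum_{j\ge k}(|q_j|+\delta_j)w_j=o(\rho_k).
\end{equation}
The points $x_{j+1}$ and $x_{j-1}$ are within $\delta_jw_j$ of $x_j-v_j$ and $x_j+v_j$, respectively. So both $\norm{d_{j+1}}$ and $m_j-m_{j+1}$ differ from $\norm{v_j}=\lambda a_jw_j$ by at most $\delta_jw_j$. Summing over $j\ge k$, we find that $\sum_{j\ge k}\norm{d_{j+1}}$ and $m_k$ both equal $W_k+o(\rho_k)$. This proves (ii), and also $W_k\sim\rho_k$.

(iii) By~\eqref{errors} and $W_k\sim\rho_k$, we have $q_j\to0$ along a subsequence. Proposition~\ref{prop:key}(iii) shows that $\rho$ is radial and that, along this subsequence,
\[
\tphi'(F(x_{j+1}))\ge1/\norm{\xi_{j+1}}\sim\rho'(F(x_{j+1})).
\]
The definable function $\tphi'/\rho'$ therefore has a limit in $[1,\infty]$.

(iv) Let $\psi=\rho^{-1}$ and $S=R_\rho^{-1}$. Then $\psi'$ is increasing, $S'=-1/\psi'$, and $W_k-W_{k+1}=\lambda\psi'(\rho_k)$. Fix $\eps\in(0,\frac12)$. For large $k$ and $u\in[W_{k+1},W_k]$, we have $(1-\eps)u\le\rho_k\le(1+\eps)u$. Thus
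\[
\int_{W_{k+1}}^{W_k}\frac{du}{\psi'((1+\eps)u)}\le\lambda\le\int_{W_{k+1}}^{W_k}\frac{du}{\psi'((1-\eps)u)}.
\]
Summation gives
\[
\frac{S((1+\eps)W_k)}{1+\eps}-O(1)\le\lambda k\le\frac{S((1-\eps)W_k)}{1-\eps}+O(1).
\]
For large $k$ it follows that $(1+\eps)W_k\ge R_\rho((1+2\eps)\lambda k)$ and $(1-\eps)W_k\le R_\rho((1-2\eps)\lambda k)$. Since $W_k\sim\norm{x_k}$ and $\eps$ is arbitrary, (iv) holds.
\end{proof}

We can now state the first main result. When $F$ is bounded below, it applies to every bounded FRB sequence, because such sequences converge~\cite{WW}.

\begin{theorem}[Exact rates of FRB]\label{thm:main}
Under the standing assumptions, $F$ has finitely many radial profiles at $x^*$, up to equivalence. For every FRB sequence converging to $x^*$, exactly one of the following holds:

(a) The convergence is linear.

(b) We have $\norm{x_{k+1}-x^*}/\norm{x_k-x^*}\to1$, and there is a radial profile $\rho$ such that
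\begin{gather*}
\norm{x_k-x^*}\simeq R_\rho(\lambda k),\\
\norm{x_k-x^*}\sim\sum_{j\ge k}\norm{x_{j+1}-x_j}\sim\rho\big(H(x_k,x_{k-1})-F(x^*)\big).
\end{gather*}
In case (b), the exact modulus satisfies $\lim\tphi'/\rho'\ge1$. In particular, for every $\eps\in(0,1)$ and all large $k$,
\begin{gather}
\norm{x_k-x^*}\le(1+\eps)R_{\tphi}\big((1-\eps)\lambda k\big),\label{upper1}\\
\sum_{j\ge k}\norm{x_{j+1}-x_j}\le(1+\eps)\,\tphi\big(H(x_k,x_{k-1})-F(x^*)\big).\label{upper2}
\end{gather}
\end{theorem}
\begin{proof}
Finiteness is Lemma~\ref{lem:sard}(ii). If some $H_k$ vanishes, the sequence is eventually constant. Otherwise, Lemma~\ref{lem:length}(i) gives (a) when $\norm{x_k}/\sqrt{H_k}$ is bounded, and Propositions~\ref{prop:exist} and~\ref{prop:rate} give (b) when it is not. The first assertion of (b) excludes (a). The last two estimates follow from Proposition~\ref{prop:rate}(iii) and~\eqref{compareR}.
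\end{proof}

The next theorem shows that~\eqref{upper1} and~\eqref{upper2} are attained at strict minimizers. Since the proximal step minimizes globally, it can jump away from a local minimizer. We exclude this by the condition
\begin{equation}\label{fixed}
\prox_{\lambda f}\big(x^*-\lambda\nabla g(x^*)\big)=\{x^*\}.
\end{equation}
By~\eqref{compare}, any point $x^+$ of this set satisfies $F(x^+)+(\frac1{2\lambda}-\frac L2)\norm{x^+-x^*}^2\le F(x^*)$. So~\eqref{fixed} always holds at a global minimizer. At a local minimizer it holds for all small $\lambda$, because $F$ has a quadratic minorant and hence $x^+\to x^*$ as $\lambda\downarrow0$.

Recall that $F$ has \emph{quadratic growth} at $x^*$ if $F(x)-F(x^*)\ge c\norm{x-x^*}^2$ near $x^*$ for some $c>0$.

\begin{theorem}[The exact modulus is attained]\label{thm:attain}
Let $x^*$ be a strict local minimizer of $F$ that satisfies~\eqref{fixed}. Let $U$ be a small closed ball centered at $x^*$, and put
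\[
\rho_*(s)=\max\{\norm{x-x^*}:\ x\in U,\ F(x)\le F(x^*)+s\}.
\]

(i) If $F$ has quadratic growth at $x^*$, then every FRB sequence converging to $x^*$ does so linearly.

(ii) Otherwise, $\rho_*$ is a radial profile and $\tphi'\sim\rho_*'$. Every neighborhood of $(x^*,x^*)$ contains an open set $\mathcal O$, meeting the diagonal, such that all FRB sequences with $(x_{-1},x_0)\in\mathcal O$ converge to $x^*$ and satisfy
\[
\norm{x_k-x^*}\simeq R_{\tphi}(\lambda k),\qquad
\sum_{j\ge k}\norm{x_{j+1}-x_j}\sim\tphi\big(H(x_k,x_{k-1})-F(x^*)\big).
\]
\end{theorem}
\begin{proof}
Statement (i) follows from Lemma~\ref{lem:length}(i). For (ii), take $U$ to be the ball that defines $\tphi$, so small that $F>0$ on $U\setminus\{0\}$ and Lemma~\ref{lem:unif} applies on it. Lower semicontinuity gives $\rho_*(0+)=0$, so the germ of $\rho_*$ does not depend on $U$. The failure of quadratic growth means that $\rho_*(s)/\sqrt s$ is unbounded. Thus $\rho_*$ is a profile. By Lemma~\ref{lem:sard}(ii), there is $\alpha>1$ such that $\rho_*/\beta$ is not radial for any $\beta\in(1,\alpha]$.

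By~\eqref{fixed} and the continuity properties of the proximal mapping, there is an open ball $V\subseteq U$ centered at $0$ such that every step with $x^-,x\in V$ has $x^+\in U$. Take a small $\bar s>0$, with $\rho_*(2\bar s)$ less than the radius of $V$. Choose $\bar x\in U$ with $F(\bar x)\le\bar s$ and $\norm{\bar x}=\rho_*(\bar s)$. Since $L/2<1/(4\lambda)$, inequality~\eqref{compare} with $y=\bar x$ shows that
\[
H_1\le\bar s+o(1)\quad\text{as }(x_{-1},x_0)\to(\bar x,\bar x),
\]
uniformly in the choice of $x_1$. For initial pairs near $(\bar x,\bar x)$ we thus have $x_1\in U$ and $\norm{x_1-x_0}^2\le4\lambda H_1\le8\lambda\bar s$, so $m_1\ge\norm{x_0}-\sqrt{2\lambda\bar s}$. Hence, if $\bar s$ is small enough, there is an open neighborhood $\mathcal O\subseteq V\times V$ of $(\bar x,\bar x)$ on which
\[
m_1>0,\qquad H_1\le2\bar s,\qquad a_1=\rho_*(H_1)/m_1\le\alpha.
\]

Consider a sequence started in $\mathcal O$. If $x_{k-1},x_k\in V$, then $x_{k+1}\in U$ and $0\le F(x_{k+1})\le H_{k+1}\le2\bar s$, so $x_{k+1}\in V$. Thus the sequence stays in $V$. There, $H_k$ vanishes only if $m_k$ does. By induction,~\eqref{small} and Corollary~\ref{cor:cross} give $m_k>0$, $H_k>0$ and $a_k\le\alpha$ for all $k\ge1$. Since $\sum D_k^2<\infty$, we have $\xi_k\to0$, and Lemma~\ref{lem:unif}(i) forces $F(x_k)\to0$. Therefore $x_k\to0$.

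Now $m_k\sim\norm{x_k}\le\rho_*(H_k)$, so $\liminf a_k\ge1$. As in the first paragraph of the proof of Proposition~\ref{prop:exist}, the sequence $(a_k)$ has a limit $\beta\in[1,\alpha]$. Proposition~\ref{prop:rate}, applied to $\rho_*/\beta$, shows that this profile is radial. Hence $\beta=1$, and all conclusions of that proposition hold for $\rho_*$. In particular, $\lim\tphi'/\rho_*'\ge1$.

It remains to prove $\lim\tphi'/\rho_*'\le1$. Fix $\eps>0$. Since $\rho_*'$ is decreasing and $\rho_*'(0+)=\infty$, it suffices to show that $1/\slope(x)\le(1+\eps)\rho_*'(F(x))$ whenever $x\in U$ and $F(x)>0$ is small. If not, there is a definable curve $\gamma$ in $U$ with $F(\gamma(s))=s$ on which this fails for all small $s$. Then $\gamma(s)\to0$, and Fact~\ref{fact}(i) gives $\norm{\gamma'}\ge(1+\eps)\rho_*'$. By Fact~\ref{fact}(iii), $\norm{\gamma(s)}>\rho_*(s)$ for small $s$. This contradicts the definition of $\rho_*$.
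\end{proof}

\begin{remark}[Comparison to known results]
The length estimate of~\cite{WW} uses the exact modulus of $H$, multiplied by a constant larger than $8\sqrt2$. For sublinearly convergent sequences,~\eqref{upper2} replaces this constant by $1+o(1)$, and Theorem~\ref{thm:attain} shows that no smaller constant works. The relation $\tphi'\sim\rho_*'$ refines the link between growth and KL exponents at isolated minimizers of semialgebraic functions; see Ph\d{a}m~\cite{Pham}.
\end{remark}

As a consequence, the classical rate theorem~\cite{AB,WW} has a converse. Recall that $F$ has KL exponent $\theta$ at $x^*$ when $\tphi'(s)=O(s^{-\theta})$. No uniformity over initial points is assumed below.

\begin{corollary}
Let $x^*$ be a strict local minimizer of $F$ that satisfies~\eqref{fixed}.

(i) $F$ has KL exponent $\frac12$ at $x^*$ if and only if every FRB sequence converging to $x^*$ does so linearly.

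(ii) For $\theta\in(\frac12,1)$, $F$ has KL exponent $\theta$ at $x^*$ if and only if every FRB sequence converging to $x^*$ satisfies $\norm{x_k-x^*}=O\big(k^{-\frac{1-\theta}{2\theta-1}}\big)$.
\end{corollary}
\begin{proof}
Under quadratic growth, all four conditions hold, by Lemma~\ref{lem:unif}(i) and Theorem~\ref{thm:attain}(i). Without it, both conditions in (i) fail, by Theorem~\ref{thm:attain}(ii). In that case put $p=1/(1-\theta)$ and $\psi=\rho_*^{-1}$. By Theorems~\ref{thm:main} and~\ref{thm:attain}, the rate condition in (ii) is equivalent to $R_{\rho_*}(t)=O(t^{-1/(p-2)})$, and the KL condition is equivalent to $\rho_*'(s)=O(s^{-\theta})$. The latter implies the former by integration. Conversely, the former gives
\[
r/\psi'(2r)\le R_{\rho_*}^{-1}(r)\le Cr^{2-p}
\]
for small $r$. Hence $\psi(r)\ge r^p/C$ and $\rho_*'(s)\le\rho_*(s)/s\le Cs^{-\theta}$.
\end{proof}

\subsection{Semialgebraic problems}

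In this subsection $f$ and $g$ are semialgebraic, and we work in the semialgebraic structure. By the Puiseux expansion, every profile is equivalent to one of the form
\begin{equation}\label{power}
\rho(s)=(s/c)^{1/p},\qquad c>0,\quad p\in\mathbb Q,\quad p>2,
\end{equation}
and then $R_\rho(t)\sim(c\,p(p-2)t)^{-1/(p-2)}$. To show that the direction of approach converges, we need a quantitative form of Lemma~\ref{lem:sard}.

\begin{lemma}\label{lem:loj}
Let $\rho$ be as in~\eqref{power}. There are $\kappa,\beta\in(0,1)$ and $K>0$ such that, for all small $\tau>0$,
\[
0<s\le\tau^K,\quad r\in E(s,\tau),\quad|r/\rho(s)-1|\le\kappa\quad\Longrightarrow\quad|r/\rho(s)-1|\le\tau^{1+\beta}.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:sard}(ii), choose $\kappa\in(0,1)$ such that $b\rho$ is not radial for $0<|b-1|\le\kappa$. Define the semialgebraic functions
\[
\Lambda(s,\tau)=\sup\{|b-1|:\ |b-1|\le\kappa,\ b\rho(s)\in E(s,\tau)\},\qquad\Lambda(\tau)=\lim_{s\downarrow0}\Lambda(s,\tau),
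\]
with $\sup\emptyset=0$. The function $\Lambda(\tau)$ is nondecreasing, and $\Lambda(0+)=0$ by the choice of $\kappa$.

We claim that $\Lambda(\tau)=o(\tau)$. We may assume that $\Lambda(\tau)>0$ for all $\tau>0$. Wherever $\Lambda(s,\tau)>0$, choose semialgebraically a $\tau$-radial point $b(s,\tau)\rho(s)\,\omega(s,\tau)$ on the level $s$, with $\norm\omega=1$ and $(1-s)\Lambda(s,\tau)\le|b-1|\le\Lambda(s,\tau)$. By cell decomposition, there are $\tau_1>0$ and a continuous function $s_1>0$ such that, on $\{0<\tau<\tau_1,\ 0<s<s_1(\tau)\}$, the maps $b$ and $\omega$ are $C^1$ and each coordinate of $\partial_\tau\omega$ has constant sign.

By~\eqref{polar}, $|\partial_\tau b|\le2\tau\norm{\partial_\tau\omega}$. For $0<\tau'<\tau<\tau_1$ and small $s$, integration gives
\[
|b(s,\tau)-b(s,\tau')|\le2\tau\norm{\omega(s,\tau)-\omega(s,\tau')}_1,
\]
where $\norm\cdot_1$ is the $\ell^1$ norm. Let $s\downarrow0$ and then $\tau'\downarrow0$. With $\bar\omega(\tau)=\omega(0+,\tau)$, we obtain $\Lambda(\tau)\le2\tau\norm{\bar\omega(\tau)-\bar\omega(0+)}_1=o(\tau)$.

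Being semialgebraic, $\Lambda$ then satisfies $\Lambda(\tau)\le\frac12\tau^{1+\beta}$ for some $\beta\in(0,1)$ and all small $\tau$. Let $s_2(\tau)$ be the largest number in $(0,1]$ such that $\Lambda(s,\tau)\le\tau^{1+\beta}$ for all $s<s_2(\tau)$. This function is positive and semialgebraic, so it exceeds $\tau^K$ for some $K$ and all small $\tau$.
\end{proof}

\begin{theorem}[Asymptotics for semialgebraic problems]\label{thm:semi}
Let $f$ and $g$ be semialgebraic. There is a finite set of pairs $(p,c)$, with $p>2$ rational and $c>0$, that depends only on $F$ and $x^*$ and has the following property. If an FRB sequence converges to $x^*$ but not linearly, then for one of these pairs and some unit vector $\omega^*$,
\[
x_k=x^*+\big(\lambda c\,p(p-2)k\big)^{-1/(p-2)}\big(\omega^*+o(1)\big),\qquad F(x_k)-F(x^*)\sim c\norm{x_k-x^*}^p.
\]
Moreover, the directions $(x_k-x^*)/\norm{x_k-x^*}$, defined for large $k$, form a sequence of finite length.
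\end{theorem}
\begin{proof}
Take the pairs for which~\eqref{power} is radial. By Theorem~\ref{thm:main}, $a_k\to1$ for one such $\rho$, and $\norm{x_k}$ has the stated asymptotics. Since $\rho_{k+1}\sim\rho_k$, we have $H_{k+1}\sim H_k$. Hence $\norm{d_k}^2=o(H_k)$ and $F(x_k)\sim H_k\sim c\norm{x_k}^p$. It remains to prove that $\sum\norm{\omega_{k+1}-\omega_k}<\infty$.

Let $\beta,K$ be as in Lemma~\ref{lem:loj}, and let $\eps(\cdot)$ be the semialgebraic function of Proposition~\ref{prop:key} for $A=2$. We have $H_k=c\rho_k^p$, $w_k=c\,p\,\rho_k^{p-1}$ and $D_k=O(\rho_k^{p/2})$. So there is $\gamma\in(0,1)$ such that, for large $k$,
\begin{equation}\label{gamma}
\max\Big\{\eps(H_k),\ \frac{D_k}{\rho_k},\ \frac{w_k^2}{H_k}\Big\}\le\rho_k^{2\gamma},\qquad H_k\le\rho_k^{\gamma K/2}.
\end{equation}
Following~\cite{KMP}, we add a small power of the distance to the ratio. Put
\[
G_k=a_k-1+\rho_k^\gamma,\qquad\nu_k=(\delta_k^2+\rho_k^\gamma)^{1/2},\qquad t_k=w_k/\rho_k.
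\]
Then $G_k\to0$ and $t_k\to0$. For large $k$, Proposition~\ref{prop:key}(i) gives $a_k-a_{k+1}\ge(\frac M4\delta_k^2-2\rho_k^{2\gamma})t_k$. Proposition~\ref{prop:rate}(i) and concavity give $\rho_k^\gamma-\rho_{k+1}^\gamma\ge\rho_k^\gamma t_k/C$. Therefore
\begin{equation}\label{G1}
\nu_k^2t_k\le C(G_k-G_{k+1})
\end{equation}
for large $k$. In particular, $G_k$ is eventually positive and decreasing.

We next show that, for large $k$,
\begin{equation}\label{G2}
G_{k+1}\le C\nu_k^{1+\beta}.
\end{equation}
As $G_k\to0$, we need only consider indices with $\nu_k$ below a small constant. For these, $\norm{d_{k+1}}=O(w_k)$, and~\eqref{gamma} yields
\[
\frac{\norm{x_{k+1}}}{\rho(F(x_{k+1}))}=\frac1{a_{k+1}}+O(\rho_k^{2\gamma}),\qquad\omega_{k+1}=\omega_k+O(\rho_k^{2\gamma}).
\]
By Proposition~\ref{prop:key}(ii), $\xi_{k+1}=w_k(a_k\omega_{k+1}+O(\nu_k))$. Thus $x_{k+1}$ is $\tau$-radial for $\tau=C\nu_k$, with $C\ge1$. Also $F(x_{k+1})\le H_k\le\tau^K$ by~\eqref{gamma}. Lemma~\ref{lem:loj} gives $|a_{k+1}-1|\le C(\nu_k^{1+\beta}+\rho_k^{2\gamma})$. Since $\rho_{k+1}^\gamma\le\rho_k^\gamma\le\nu_k^2$, this proves~\eqref{G2}.

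Let $\zeta=\beta/(1+\beta)\in(0,\frac12)$. If $G_{k+1}\ge G_k/2$, then~\eqref{G2} gives $G_k^{1-\zeta}\le C\nu_k$, and by~\eqref{G1} and concavity,
\[
\nu_kt_k\le CG_k^{\zeta-1}(G_k-G_{k+1})\le C\big(G_k^\zeta-G_{k+1}^\zeta\big).
\]
If $G_{k+1}<G_k/2$, then~\eqref{G1} gives $\nu_kt_k\le\nu_k\sqrt{t_k}\le C\sqrt{G_k}\le C(G_k^\zeta-G_{k+1}^\zeta)$ as well. Hence $\sum\delta_kt_k<\infty$. Finally, $x_{k+1}$ is within $\delta_kw_k$ of $x_k-v_k$, which is a positive multiple of $\omega_k$. Thus $\norm{\omega_{k+1}-\omega_k}\le2\delta_kw_k/\norm{x_{k+1}}=O(\delta_kt_k)$, and the series converges.
\end{proof}

\begin{remark}
(i) For $g=0$, the constant $L$ may be taken arbitrarily small. So all results above hold for the proximal point algorithm with $0<\lambda<\lambda_f$.

(ii) Gradient descent on a semialgebraic $g$ with $\lambda<1/L$ is also covered. Put $\hat f(x)=\sup_y\{g(y)-\frac1{2\lambda}\norm{x-y}^2\}$. This function is finite, lsc and semialgebraic, and $\hat f\ge g$ gives $\lambda_{\hat f}\ge1/L$. We have $\hat f(x)+\frac1{2\lambda}\norm{x-y}^2\ge g(y)$, with equality exactly when $x=y-\lambda\nabla g(y)$. Hence $\prox_{\lambda\hat f}(y)=\{y-\lambda\nabla g(y)\}$. By Theorem~\ref{thm:semi}, a convergent gradient descent sequence either converges linearly, or $k^\sigma(x_k-x^*)$ has a nonzero limit for some rational $\sigma>0$.
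\end{remark}

\section{Examples}\label{sec:ex}

The first example shows that the strictness assumption in Theorem~\ref{thm:attain} is needed.

\begin{example}\label{ex:nonstrict}
On $\R^2$, let $F=P^2$ with $P(u,v)=v^3+u^6v+u^8$, and take any semialgebraic splitting that satisfies the standing assumptions. The origin is a global minimizer. Along $v=0$ we have $F=u^{16}$ and $\norm{\nabla F}\sim2u^{14}$. So the exact modulus at the origin satisfies $\tphi'(s)\ge s^{-7/8}/C$, and
\[
R_{\tphi}(t)\ge t^{-1/6}/C\quad\text{for large }t.
\]
However, $P_u=6u^5v+8u^7$ and $P_v=3v^2+u^6$ satisfy $P_u=o(P_v)$ near the origin, so nonzero gradients are asymptotically vertical. They are asymptotically radial only when $u=o(v)$, and then $F\sim v^6$. Hence every radial profile at the origin is equivalent to $s^{1/6}$. All other stationary points are zeros of $P$ with $\nabla P\ne0$. There $\tphi'(s)=O(s^{-1/2})$, which excludes case (b) of Theorem~\ref{thm:main}. Thus every convergent FRB sequence either converges linearly or satisfies $\norm{x_k}\sim(24\lambda k)^{-1/4}$.
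\end{example}

The second example isolates the role of the reflection term.

\begin{example}\label{ex:FB}
On $\R$, let $F(x)=x^4/4$, $g(x)=bx^2/2$ and $f=F-g$, where $\lambda|b|<\frac14$. The only radial profile at $0$ is $(4s)^{1/4}$, up to equivalence. So every FRB sequence that converges sublinearly satisfies $|x_k|\sim(2\lambda k)^{-1/2}$, whatever $b$ is. The forward-backward iteration $x_{k+1}=\prox_{\lambda f}(x_k-\lambda g'(x_k))$ reads
\[
x_{k+1}+\frac{\lambda}{1-\lambda b}\,x_{k+1}^3=x_k.
\]
For $x_0\ne0$ this gives $|x_k|\sim\sqrt{1-\lambda b}\,(2\lambda k)^{-1/2}$. The constant depends on the splitting, and for $b<0$ the bound~\eqref{upper1} fails for this method.
\end{example}

The last example gives rates that no KL exponent can express.

\begin{example}
In the setting of Theorem~\ref{thm:attain}, only the outer radius $\rho_*$ of the sublevel sets is needed. If $\rho_*(s)\sim1/\log(1/s)$, then $\log T_{\rho_*}(s)\sim\log(1/s)$, and the sequences started in $\mathcal O$ satisfy $\norm{x_k-x^*}\sim1/\log k$. If $\rho_*(s)\sim\sqrt{s\log(1/s)}$, then $T_{\rho_*}(s)\sim\frac18\log^2(1/s)$, and they satisfy $\log\norm{x_k-x^*}\sim-\sqrt{2\lambda k}$.
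\end{example}

\section{Conclusion and future work}\label{sec:end}

For definable problems and the step-sizes of~\cite{WW}, the sublinear rates of FRB at a given limit come from a finite list that depends only on the objective. The exact modulus bounds these rates with constant one. At a strict local minimizer satisfying~\eqref{fixed} and lacking quadratic growth, it gives the slowest rate, which occurs on an open set of initial points. For semialgebraic problems, sublinearly convergent sequences also have a limiting direction.

Three questions are not settled here. We do not know in general which radial profiles, other than $\rho_*$ at a strict minimizer, are realized by some sequence. We have not determined the convergence factor in the linear case. Finally, our proof that the directions converge uses the power bounds~\eqref{gamma}, and it does not cover arbitrary o-minimal structures.

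\end{document}
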